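# The Price of Positional Censoring in Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Under positional censoring, the comparisons shown to a learner are selected by their positions in a latent ranking. Sharp rates in the number of items $n$ and the gap $\Delta$ are known for a few mechanisms, such as $n/\Delta^2$ for winner feedback. We determine, up to logarithmic factors, the cost of the *worst* censoring when the latent ranking is Plackett-Luce (PL) with weights within a factor $\kappa>1$ of each other. Finding the best item takes $n^4/\Delta^2$ samples for $\kappa\le 3/2$, $n^{2\kappa+1}/\Delta^2$ for $3/2\le\kappa\le2$, and $n^{\kappa+3}/\Delta^2$ for $\kappa\ge2$. If the learner must also be correct on all strict complete consensus models, the last rate becomes $\min\{n^{2\kappa+1}/\Delta^2,\,n^{\kappa+3}/\Delta^3\}$. Consequently, the PIRATE algorithm of Migali et al. (2026) is minimax optimal across gaps exactly when $\kappa\le2$. The optimal rates are attained by a parameter-free algorithm, PARROT, which orders two items by examining a third. It rests on two inequalities that survive every positional censoring: the frequencies of upsets obey a triangle inequality under complete consensus and an ultrametric inequality under PL.

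## 1. Introduction

People who are asked for a ranking often report only a fragment of it, and which fragment they report depends on where the items stand. Migali et al. (2026) formalize this as *positional censoring*. They prove that the top-$k$ items remain learnable under any such censoring, for ranking models with strict complete consensus and full support. Their algorithm, PIRATE, decides each pair from the comparisons between its two members and then applies transitivity.

Their guarantee is expressed through an identification rate that depends on the unknown censoring. They evaluate it for full-ranking, top-$h$ and winner feedback, under PL weights in $[1/2,1]$, and the largest resulting cost is $n/\Delta^2$. This leaves open how large the cost can become under the other mechanisms that the framework admits. It also leaves open whether direct comparisons remain the right statistic, since the frequency with which an item appears carries information of its own.

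**Research Goal.** We address the following question.

> *How many samples can positional censoring force a learner to spend on a PL model, and do direct comparisons suffice to achieve that number?*

Table 1 gives the answer. The ratio $\kappa$ between the largest and smallest weight enters the exponent of $n$. The value $\kappa=2$, which Migali et al. adopt for notational convenience, is the last one at which PIRATE is optimal. There the worst censoring costs $n^5/\Delta^2$.

*Table 1.* Worst-case sample complexity over PL weights in $[1,\kappa]$ and all censoring distributions, omitting $\ln(1/\delta)$ and other logarithms. Every entry is both an upper and a lower bound (Theorems 4.3 and 5.1).

| Learner | $1<\kappa\le\frac32$ | $\frac32\le\kappa\le2$ | $\kappa>2$ |
|---|:-:|:-:|:-:|
| PIRATE | $n^4/\Delta^2$ | $n^{2\kappa+1}/\Delta^2$ | $n^{2\kappa+1}/\Delta^2$ |
| Best learner correct under complete consensus | $n^4/\Delta^2$ | $n^{2\kappa+1}/\Delta^2$ | $\min\{n^{2\kappa+1}/\Delta^2,\ n^{\kappa+3}/\Delta^3\}$ |
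| Best learner correct under PL | $n^4/\Delta^2$ | $n^{2\kappa+1}/\Delta^2$ | $n^{\kappa+3}/\Delta^2$ |

**Summary of Contributions.**

- In Section 4.1, we prove triangle and ultrametric inequalities that hold under every positional censoring.
- In Sections 4.2 and 4.3, we turn them into the PARROT algorithm and obtain the upper bounds of Table 1.
- In Section 5, we give matching lower bounds, which hold even if the learner is told the censoring distribution.

Sections 2 and 3 fix the setting. Earlier work is discussed in Appendix A, and the proofs are in Appendices B–E.

## 2. Preliminaries

### 2.1. Notation

Throughout, $\kappa>1$ is fixed. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on $\kappa$. Constants in $O_n(\cdot)$ may also depend on $n$. We name the items $1,\dots,n$ from best to worst, but the learner does not see these names. A ranking $\pi$ puts item $i$ in position $\pi(i)$. The *depth* of position $r$ is $n-r+1$.

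### 2.2. Ranking Models

A ranking model is a distribution $\rho$ over rankings. Its second-order marginals are
$$M_{ij}(r,s):=\rho[\pi(i)=r,\ \pi(j)=s].$$
The model has *strict complete consensus* if exchanging two correctly ordered items always lowers the probability of a ranking (Critchlow et al., 1991; Migali et al., 2026). We say *weak consensus* if such an exchange never raises it.

The PL model with weights $\theta_i>0$ fills positions $1,2,\dots$ in turn, choosing among the remaining items in proportion to their weights. Equivalently, it sorts independent exponential variables of rates $\theta_i$ in increasing order (Yellott, 1977). With distinct weights, it has strict complete consensus.

### 2.3. Positional Censoring

A *mechanism* is a nonempty strict partial order on the positions that is contained in their natural order. In each round, a ranking $\pi\sim\rho$ and a mechanism drawn from a distribution $\psi$ are sampled independently. The learner sees "$i$ over $j$" whenever $(\pi(i),\pi(j))$ belongs to the mechanism.

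Let $P_\psi(r,s)$ be the probability that the mechanism contains $(r,s)$. The probability of seeing $i$ over $j$ is
$$p_{ij}=\sum_{r<s}P_\psi(r,s)\,M_{ij}(r,s),\qquad\text{where}\quad\sum_{r<s}P_\psi(r,s)\ge1. \tag{1}$$

## 3. Problem Formulation

A learner observes rounds until it stops and returns an ordered list of $k$ items. Its sample complexity $S_\xi(\mathrm{Alg})$ on an instance $\xi$ is its expected stopping time. We assume $\delta\le1/8$ throughout.

Let $\mathcal E$ be the set of instances whose ranking model has strict complete consensus and full support. Let $\mathcal E_{\rm PL}\subset\mathcal E$ be those with a PL model. In both sets, $\psi$ is arbitrary.

**Definition 3.1** (Correctness). A learner is *$\delta$-correct on* a set of instances if, on each of them, it stops almost surely and returns the true ordered top $k$ with probability greater than $1-\delta$.

**Definition 3.2** (Worst-Case Sample Complexity). $W(\mathrm{Alg})$ is the supremum of $S_\xi(\mathrm{Alg})$ over all $\psi$ and all PL models with
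$$\kappa\ge\theta_1>\dots>\theta_n\ge1,\qquad \theta_l-\theta_{l+1}\ge\Delta\quad\text{for } l\le\min\{k,n-1\}.$$

The three rows of Table 1 are, in order,
$$R_{\rm dir}:=\frac{n^{\max\{4,\,2\kappa+1\}}}{\Delta^2},\qquad R_+:=\min\Big\{R_{\rm dir},\frac{n^{\kappa+3}}{\Delta^3}\Big\},\qquad R_{\max}:=\min\Big\{R_{\rm dir},\frac{n^{\kappa+3}}{\Delta^2}\Big\}.$$

Following Migali et al. (2026), define the identification rates
$$c_{ij}:=\frac{(p_{ij}-p_{ji})^2}{p_{ij}+p_{ji}},\qquad c_k^*:=\min\Big\{\min_{l<k}c_{l,l+1},\ \min_{m>k}\max_{k\le l<m}c_{lm}\Big\}.$$
PIRATE draws an edge $(i,j)$ using only the time and the counts of "$i$ over $j$" and "$j$ over $i$". It stops when the transitive closure of its edges determines the ordered top $k$. We use three facts from that paper (its Theorem 4.2 and the proofs of its Lemmas E.3 and E.4), all valid on $\mathcal E$:

- **(F1)** $p_{ij}>p_{ji}$ whenever $i<j$.
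- **(F2)** With probability at least $1-\delta/2$, the edge rule of PIRATE never produces a wrong edge at any time.
- **(F3)** $S_\xi(\text{PIRATE})\le(128/c_k^*)\ln(96n/(c_k^*\delta))$.

## 4. The PARROT Algorithm: $\delta$-Correctness and Sample Complexity

### 4.1. Inequalities for Upset Frequencies

Suppose that $i$ and $j$ are rarely compared, while both often meet a third item $x$. The sign of $p_{xj}-p_{xi}$ does not reveal their order. If only the first two positions are shown, the better of $i$ and $j$ is seen below $x$ more often. If only the last two are shown, the worse one is. The next result shows that the rarity of the direct comparisons resolves this ambiguity. We call $p_{ji}$ with $i<j$ an *upset frequency*.

**Theorem 4.1** (Triangle and Ultrametric Inequalities). *Let $i<j<x$ and let $\psi$ be arbitrary.*

*(a) Under weak consensus, $p_{xi}\le p_{xj}+p_{ji}$.*

*(b) Under PL, with $\lambda:=(\theta_j-\theta_x)/(\theta_i-\theta_x)$,*
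$$p_{xi}\le\lambda\,p_{xj}+(1-\lambda)\,p_{ji}\le\max\{p_{xj},p_{ji}\}. \tag{2}$$
*More generally, (2) holds for independent utilities with densities $h(u)e^{\theta_lu-A(\theta_l)}$ and $\theta_1>\dots>\theta_n$. This includes the Gaussian Thurstone model.*

The restriction to upsets is necessary. With an almost deterministic ranking and the mechanism $\{(1,n)\}$, $p_{1n}$ is close to one and all other frequencies are close to zero.

### 4.2. Algorithm

Let $\oplus$ stand for either $+$ or $\max$. Suppose we know that $i$ is better than $x$, and we find that
$$p_{xj}>p_{xi}\oplus p_{ij}.$$
Theorem 4.1 then rules out the order $j,i,x$, so $i$ is better than $j$. PARROT (Pairwise Ambiguities Resolved by Reasoning On Triples) adds this test to the dominance-graph scheme of PIRATE. It needs no knowledge of $\kappa$, $\Delta$ or $\psi$.

---

**Algorithm 1** $\text{PARROT}_\oplus$, after $T$ rounds.

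1. Let $\hat p_{ij}$ be the fraction of rounds showing $i$ over $j$, and let $\beta\leftarrow\sqrt{\ln(4n^2T^2/\delta)/T}$.
2. Let $L_{ij}\leftarrow\max\{\sqrt{\hat p_{ij}}-\beta,0\}^2$ and $U_{ij}\leftarrow(\sqrt{\hat p_{ij}}+\beta)^2$.
3. *Direct test.* Put $(i,j)$ in $E_1$ if $L_{ij}>U_{ji}$.
4. *Triple test.* For distinct $i,j,x$ with $(i,x)\in E_1$, put $(i,j)$ in $E_2$ if $L_{xj}>U_{xi}\oplus U_{ij}$.
5. If there are distinct $i_1,\dots,i_k$ such that each $i_l$ has a path in $E_1\cup E_2$ to every item outside $\{i_1,\dots,i_l\}$, **return** $(i_1,\dots,i_k)$. Otherwise request another round.

---

**Theorem 4.2** ($\delta$-Correctness of PARROT). *$\text{PARROT}_+$ is $\delta$-correct on $\mathcal E$, and $\text{PARROT}_{\max}$ is $\delta$-correct on $\mathcal E_{\rm PL}$. On these sets, both retain the guarantee (F3) up to a universal constant.*

### 4.3. Sample Complexity Upper Bound

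For each pair, either direct comparisons are frequent enough to decide it, or they are rare enough to trigger the triple test against the worst item. This dichotomy gives bounds that are uniform in the censoring.

**Theorem 4.3** (Upper Bounds). *For all $n\ge2$, $k\le n$, $\Delta\le1$ and $\oplus\in\{+,\max\}$,*
$$W(\text{PIRATE})\lesssim R_{\rm dir}\ln\frac n{\delta\Delta},\qquad W(\text{PARROT}_\oplus)\lesssim R_\oplus\ln\frac n{\delta\Delta}.$$

## 5. Near-Optimality of the PARROT Algorithm

**Theorem 5.1** (Lower Bounds). *There are $n_0(\kappa)$ and $\Delta_0(n,\kappa)>0$ with the following property. Let $n\ge n_0(\kappa)$. Suppose that either $k=1$ and $\Delta\le1/\ln n$, or $k$ is arbitrary and $\Delta\le\Delta_0(n,\kappa)$. Put $\Lambda:=\ln(1/\delta)/\ln^2n$. Then:*

*(i) every learner that is $\delta$-correct on $\mathcal E_{\rm PL}$ has $W(\mathrm{Alg})\gtrsim R_{\max}\Lambda$;*

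*(ii) every learner that is $\delta$-correct on $\mathcal E$ has $W(\mathrm{Alg})\gtrsim R_+\Lambda$;*

*(iii) $W(\text{PIRATE})\gtrsim R_{\rm dir}\Lambda$.*

*Parts (i) and (ii) hold even if the learner is given $\psi$.*

We describe informally where the exponents come from. Take two items of weight about $\kappa$ among items of weight one. They occupy the last two positions with probability about $n^{-2\kappa}$, and the better one then wins with bias about $\Delta$. They occupy the first two with probability about $n^{-2}$, but with bias only $\Delta/n$.

Now show the top pair with probability $\varepsilon$ and the bottom pair otherwise. The top comparisons drown the bottom ones, and for $\varepsilon\ge n^{3-2\kappa}$ the direct test needs $n^4/(\varepsilon\Delta^2)$ rounds. The censoring is therefore most harmful when $\varepsilon$ is as small as the learner permits:

- Against PIRATE, it can be $\min\{1,n^{3-2\kappa}\}$.
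- To let some complete consensus model explain away the evidence from third items, it must also be at least about $\Delta n^{1-\kappa}$.
- To erase that evidence, with the help of a few more pairs of positions, it must also be at least about $n^{1-\kappa}$.

The exponent $3-2\kappa$ crosses $0$ at $\kappa=3/2$ and crosses $1-\kappa$ at $\kappa=2$.

**Remark 5.2.** For $\kappa>2$, $k=1$ and $n^{2-\kappa}\le\Delta\le1/\ln n$, $\text{PARROT}_+$ improves on PIRATE by a factor $\Delta n^{\kappa-2}$, up to logarithms, with the same correctness guarantee. This is consistent with the near-optimality proved by Migali et al. (2026, Theorem 4.3). That result concerns the hardest instance with a given $c_k^*$ and uses winner feedback.

## 6. Conclusions

We determined the worst-case cost of positional censoring under PL. It has three regimes, and direct comparisons are minimax optimal in the first two. In the third, the absence of comparisons between two items becomes useful evidence. How useful it is depends on the model that the learner trusts, since complete consensus yields a triangle inequality and PL an ultrametric one.

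Our bounds leave logarithmic factors open. For $k>1$, the lower bounds cover only small gaps, and the rate for learning a full ranking with gaps of order $1/n$ remains to be found.

# A. Related Works

**Censoring by Position.** The closest work is Migali et al. (2026), from which we take the model and the dominance-graph scheme. Fahandar et al. (2017) introduced rank-dependent coarsening and studied the consistency of aggregation methods under PL. They observed experimentally that neighboring positions are the hardest fixed pairs. Our hard instances reveal one pair per round, so the lower bounds also apply to their model.

**Specific Feedback Types.** Saha & Gopalan (2019) treat winner and top-$h$ feedback under PL, and they compare items through a pivot. Migali et al. show that pivoting can fail under positional censoring. The triple test can be viewed as a safeguarded form of pivoting. Alovisetti et al. (2026) obtain near-matching bounds for full-ranking and winner feedback in log-concave random utility models.

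**Rank Breaking.** Azari Soufiani et al. (2014) and Khetan & Oh (2016) study PL estimation from comparisons extracted at known positions. The error bounds of Khetan & Oh already degrade near the bottom of the ranking, with an exponent governed by the range of the weights. Lemma E.1(b) expresses the same effect.

**Stochastic Transitivity.** Without censoring, Theorem 4.1(a) is a case of the classical triangle inequality for binary choices (Marschak, 1960). The outer inequality in (2) is then moderate stochastic transitivity (see Fishburn, 1973). Our contribution is that both persist for unnormalized upset frequencies under every positional censoring. The exchange arguments are in the style of Hollander et al. (1977). Heckel et al. (2019) show that parametric assumptions give at most logarithmic gains in active ranking from pairwise comparisons. In our setting they give polynomial gains when $\kappa>2$ and the gap is polynomially small.

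# B. Proof of Theorem 4.1

By (1), it suffices to prove the linear inequalities for $M(r,s)$ with fixed $r<s$. Fix also a third position $t$, and a placement of the items other than $i,j,x$ in the remaining positions. Write $\rho(a,b,c)$ for the probability of the ranking that puts $a,b,c$ in positions $r,s,t$. Summing $\rho(x,i,j)$, $\rho(x,j,i)$ and $\rho(j,i,x)$ over $t$ and the placements gives $M_{xi}(r,s)$, $M_{xj}(r,s)$ and $M_{ji}(r,s)$, respectively.

(a) If $t<s$, exchanging $i$ and $j$ gives $\rho(x,i,j)\le\rho(x,j,i)$. Otherwise $t>r$, and exchanging $x$ and $j$ gives $\rho(x,i,j)\le\rho(j,i,x)$. Summing proves the claim.

(b) PL is the case $h(u)=\mathbb I[u<0]$, so we treat the general family. The product of the normalizing constants does not depend on the ranking. Hence $\rho(a,b,c)=H(\theta_a,\theta_b,\theta_c)$, where
$$H(y_1,y_2,y_3):=\int_{u_1>\dots>u_n}e^{y_1u_r+y_2u_s+y_3u_t}\,d\nu(u)$$
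for a nonnegative measure $\nu$ that is the same for all six arrangements. The function $H$ is convex. With $w:=(1-\lambda)(\theta_j-\theta_x)=\lambda(\theta_i-\theta_j)>0$, we have
$$\lambda(\theta_x,\theta_j,\theta_i)+(1-\lambda)(\theta_j,\theta_i,\theta_x)=(\theta_x+w,\ \theta_i-w,\ \theta_j).$$
Convexity and then $u_r>u_s$ give
$$\lambda\rho(x,j,i)+(1-\lambda)\rho(j,i,x)\ge H(\theta_x+w,\theta_i-w,\theta_j)\ge H(\theta_x,\theta_i,\theta_j)=\rho(x,i,j).$$
Summing proves (2). $\square$

# C. Analysis of the PARROT Algorithm

## C.1. Proof of Theorem 4.2

**Correctness.** Let $\mathcal G_T$ be the event that $|\sqrt{\hat p_{ij}}-\sqrt{p_{ij}}|\le\beta$ for all $i\ne j$ at time $T$. The Bernoulli divergence satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's bound and a union bound therefore give
$$\mathbb P[\overline{\mathcal G_T}]\le2n^2e^{-T\beta^2}=\delta/(2T^2).$$
These probabilities sum to less than $\delta$. On $\mathcal G_T$ we have $L_{ij}\le p_{ij}\le U_{ij}$. The edges of $E_1$ are then correct by (F1), and those of $E_2$ by Theorem 4.1. Any list returned is thus correct.

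**Stopping time.** On $\mathcal G_T$ we also have $L_{ij}\ge p_{ij}-4\beta\sqrt{p_{ij}}$ and $U_{ij}\le(\sqrt{p_{ij}}+2\beta)^2$. Consider a direct or triple test evaluated at the true frequencies. Suppose that its left side is $P$ and its right side is at most $(1-\gamma)P$, with $0<\gamma\le1$. We call $\gamma^2P$ its *rate*.

If $\beta\le\gamma\sqrt P/15$, the left side loses at most $4\beta\sqrt P$ and each term on the right gains at most $5\beta\sqrt P$. The test therefore succeeds on $\mathcal G_T$.

Suppose that some collection of tests, each of rate at least $c$, suffices for stopping. Then there is $T_0=O(c^{-1}\ln(n/(c\delta)))$ such that, for every $T\ge T_0$, the algorithm has stopped by time $T$ on $\mathcal G_T$. Summing tail probabilities gives
$$S_\xi(\text{PARROT}_\oplus)=O\big(c^{-1}\ln(n/(c\delta))\big), \tag{3}$$
with a universal constant.

The direct test for $i<j$ has rate $(p_{ij}-p_{ji})^2/p_{ij}\ge c_{ij}$. The edges $(l,l+1)$ for $l<k$, together with one edge $(l,m)$ with $k\le l<m$ for each $m>k$, suffice for stopping. Hence (3) holds with $c=c_k^*$, which is positive by (F1). $\square$

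## C.2. Proof of Theorem 4.3

Fix $i\le k$ and $j>i$, so that $\theta_i-\theta_j\ge\Delta$. It suffices to bound the rates of tests that produce each such edge.

**Direct tests.** Lemma E.1(a) and (1) give $p_{ij}\ge(1+\Delta/(\kappa n))p_{ji}$. Hence
$$c_{ij}\ \ge\ \frac{\Delta}{3\kappa n}(p_{ij}-p_{ji})\ \ge\ \Big(\frac\Delta{3\kappa n}\Big)^2(p_{ij}+p_{ji}). \tag{4}$$
If $r<s$ and $s$ has depth $m'$, both parts of Lemma E.1 give
$$M_{ij}(r,s)-M_{ji}(r,s)\gtrsim\frac\Delta{m'}\cdot\frac1{n^2}\Big(\frac{m'}n\Big)^{2\kappa-2}\ge\Delta\,n^{-\max\{3,2\kappa\}}.$$
By (1) and (4), $c_{ij}\gtrsim1/R_{\rm dir}$. Together with (F3) and (3), this proves the bound with $R_{\rm dir}$ for all three algorithms.

**Triple tests.** Let $x=n$ be the worst item. Lemma E.1(b) and (1) give
$$p_{xl}\gtrsim n^{-\kappa-1}\qquad\text{for every } l\ne x. \tag{5}$$
By (4), the direct test for $(i,x)$ has rate $\gtrsim\Delta^2n^{-\kappa-3}$. Now let $j\ne x$. Put $\eta=1/2$ if $\oplus=\max$, and $\eta=\Delta/(4\kappa)$ if $\oplus=+$.

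If $p_{ij}\ge\eta p_{xj}$, then (4) and (5) show that the direct test for $(i,j)$ has rate $\gtrsim\eta\Delta^2n^{-\kappa-3}$.

Otherwise $p_{ji}<p_{ij}<\eta p_{xj}\le p_{xj}/2$. Since $1-\lambda\ge\Delta/\kappa$, inequality (2) yields
$$p_{xj}-p_{xi}\ge(1-\lambda)(p_{xj}-p_{ji})\ge\frac\Delta{2\kappa}\,p_{xj}.$$
For either choice of $\oplus$, it follows that $p_{xi}\oplus p_{ij}\le(1-\Delta/(4\kappa))p_{xj}$. By (5), the triple test has rate $\gtrsim\Delta^2n^{-\kappa-1}$.

Thus (3) holds with $c\gtrsim\eta\Delta^2n^{-\kappa-3}$, which gives the second term in $R_\oplus$. $\square$

# D. Proof of Theorem 5.1

We use the standard change of measure (Kaufmann et al., 2016, Lemma 1; Migali et al., 2026, Lemmas E.5 and F.4). Suppose that a learner is $\delta$-correct on two instances $\xi,\xi'$ with different answers and one-round observation laws $Q,Q'$. Then
$$S_\xi(\mathrm{Alg})\ \ge\ \frac{\ln(1/(4\delta))}{D_{\rm KL}(Q\|Q')}\ \ge\ \frac{\ln(1/(4\delta))}{\chi^2(Q\|Q')}. \tag{6}$$

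We first work with the *two-level model*
$$\theta_1=\kappa,\qquad\theta_2=\kappa-\Delta,\qquad\theta_3=\dots=\theta_n=1,$$
and remove the ties in Section D.4. The letter $x$ denotes any of the $N:=n-2$ *background* items of weight one, and $\tau$ exchanges items 1 and 2. We take $n$ large and $\Delta\le1/\ln n$. All $o(1)$ terms as $n\to\infty$ are uniform in $\Delta$.

Every mechanism below is a single pair of positions. An observation is then one ordered pair of items, with law $Q=(p_{ij})$. Define
$$g(r):=\rho[\pi(1)=r]-\rho[\pi(2)=r],\qquad D(r,s):=M_{12}(r,s)-M_{21}(r,s).$$
For a nonnegative measure $\omega$ on pairs $r<s$, define $p_{ij}(\omega)$ and $D(\omega)$ by linearity. The evidence carried by third items is the vector
$$v(\omega):=N\big(p_{1x}(\omega)-p_{2x}(\omega),\ p_{x1}(\omega)-p_{x2}(\omega)\big).$$
For a single pair, subtracting the outcomes that involve both 1 and 2 gives
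$$v(r,s)=\big(g(r)-D(r,s),\ g(s)+D(r,s)\big). \tag{7}$$

## D.1. Learners Correct under PL

If $v(\psi)=0$, the laws $Q$ and $\tau Q$ differ only on the outcomes $(1,2)$ and $(2,1)$. In that case
$$\chi^2(Q\|\tau Q)\le2D(\psi)^2/p_{21}(\psi). \tag{8}$$
We construct such a $\psi$ with a small right-hand side.

**Lemma D.1** (Erasing Indirect Evidence). *For every $\omega$ there is a nonnegative measure $\omega'$ of mass $\mu\lesssim n\|v(\omega)\|/\Delta$ such that $v(\omega+\omega')=0$ and*
$$D(\omega')\lesssim\mu\Delta\,(n^{-3}+n^{-\kappa-1}\ln n).$$

*Proof.* Let $r_0=\lceil0.9n\rceil$. By (7) and Lemma E.2, for some constant $c>0$ the vectors $(n/\Delta)v$ of four particular pairs satisfy:

| Pair | First coordinate | Second coordinate |
|---|:-:|:-:|
| $(1,n)$ | $\ge c$ | $o(1)$ |
| $(r_0,n)$ | $\le-c$ | $o(1)$ |
| $(1,2)$ | $O(1)$ | $\ge c$ |
| $(r_0,r_0+1)$ | $O(1)$ | $\le-c$ |

Let $y$ be a unit vector. If $|y_1|$ is below a suitably small constant, one of the last two vectors has inner product with $y$ at least a constant $c'>0$. Otherwise, for large $n$, one of the first two does. The convex hull of the four vectors therefore contains the disc of radius $c'$ around the origin.

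So $-v(\omega)$ equals $v(\omega')$ for a measure $\omega'$ on these pairs with mass at most $n\|v(\omega)\|/(c'\Delta)$. The bound on $D(\omega')$ follows from Lemma E.2(a). $\square$

We apply the lemma twice. First let $\omega$ be the uniform distribution on the pairs $(r,r+1)$. Summing Lemma E.2(a) over depths and using $\kappa>1$ gives $p_{21}(\omega)\asymp n^{-2}$ and $D(\omega)\lesssim\Delta n^{-3}$. Since $\sum_rg(r)=0$,
$$v(\omega)=\Big(-\frac{g(n)}{n-1}-D(\omega),\ -\frac{g(1)}{n-1}+D(\omega)\Big)=O(\Delta n^{-2}).$$
The correction has mass $O(1/n)$. The corrected measure $\omega_A$ satisfies
$$v(\omega_A)=0,\qquad p_{21}(\omega_A)\gtrsim n^{-2},\qquad D(\omega_A)\lesssim\Delta n^{-3}.$$

Next let $\omega$ be the unit mass on $(n-1,n)$. Here $D(\omega)\lesssim\Delta n^{-2\kappa}$, and the correction has mass $O(n^{1-\kappa}\ln n)$. The corrected measure $\omega_B$ satisfies
$$v(\omega_B)=0,\qquad D(\omega_B)\lesssim\varepsilon_0\Delta n^{-3},\qquad\text{where }\ \varepsilon_0:=n^{\max\{1-\kappa,\,3-2\kappa\}}\ln^2n.$$

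Both measures have mass $1+o(1)$. If $\kappa\le3/2$, take $\psi\propto\omega_A$, which gives $D^2/p_{21}\lesssim\Delta^2n^{-4}$. If $\kappa>3/2$, then $\varepsilon_0\le1$ for large $n$, and $\psi\propto\omega_B+\varepsilon_0\omega_A$ gives $D^2/p_{21}\lesssim\varepsilon_0\Delta^2n^{-4}$. In both cases
$$D(\psi)^2/p_{21}(\psi)\lesssim\ln^2n/R_{\max}.$$
With (6), (8) and the removal of ties, this proves (i). For $\kappa\le2$ the three rates coincide, so it also proves (ii) and (iii).

## D.2. Learners Correct under Complete Consensus

Let $\kappa>2$. Let $\psi$ choose $(1,2)$ with probability $\varepsilon$ and $(n-1,n)$ otherwise. By Lemma E.2(a),
$$\frac{D(\psi)^2}{p_{21}(\psi)}\lesssim\frac{\Delta^2(n^{-2\kappa}+\varepsilon n^{-3})^2}{\varepsilon n^{-2}}\lesssim\frac{\varepsilon\Delta^2}{n^4}\qquad\text{whenever }\varepsilon\ge n^{3-2\kappa}. \tag{9}$$
Choose $\varepsilon:=\max\{n^{3-2\kappa},\,C\Delta n^{1-\kappa}\ln n\}$ for a large constant $C$. Then $n^4/(\varepsilon\Delta^2)\gtrsim R_+/\ln n$. Up to the removal of ties, part (ii) follows from (6), (9) and the next lemma.

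**Lemma D.2** (A Confusing Consensus Model). *There is a model $\rho'$ with weak consensus for the order $2,1,3,\dots,n$ whose observation law under $\psi$ satisfies $\chi^2(Q\|Q')\le2D(\psi)^2/p_{21}(\psi)$.*

*Proof.* We make items 1 and 2 symmetric at the bottom of the ranking and reproduce their observed difference at the top.

*Step 1: the difference at the bottom.* With all marginals evaluated at $(n-1,n)$, put
$$e_1:=M_{2x}-M_{1x},\qquad e_2:=M_{x2}-M_{x1}.$$
By (7) and Lemma E.2, $e_2\asymp\Delta n^{-\kappa-1}\ln n$. The last step of PL gives $M_{ix}=\theta_iM_{xi}$, so $e_1=\theta_2e_2-\Delta M_{x1}$. Lemma E.2(b) gives $M_{x1}\le\rho[\pi(1)=n]/N\lesssim n^{-\kappa-1}$. Therefore $e_1=(\kappa+o(1))e_2\ge e_2$.

Set $e_r':=e_r(1-\varepsilon)/\varepsilon$. Taking $C$ large and using $\varepsilon\lesssim n^{1-\kappa}$, we get
$$\Delta n^{-2}\ln n\ \lesssim\ e_2'\ \le\ e_1'\ \le\ n^{-2}. \tag{10}$$

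*Step 2: construction.* Under $\rho'$, items 2 and 1 take positions $r$ and $s$, respectively, with probability $\Gamma(r,s)$. The background items fill the other positions uniformly.

Let $I=\{3,\dots,n-2\}$ and $h_r:=M_{21}(r,n-1)+M_{21}(r,n)$ for $r=1,2$. Define four numbers by
$$\begin{aligned}
(n-4)\,y_{1x}&=N M_{1x}(1,2)-h_1,&\quad(n-4)\,y_{2x}&=N\big(M_{2x}(1,2)+e_1'\big)-h_1,\\
(n-4)\,y_{x1}&=N M_{x1}(1,2)-h_2,&\quad(n-4)\,y_{x2}&=N\big(M_{x2}(1,2)+e_2'\big)-h_2.
\end{aligned}$$
The table $\Gamma$ has four tiers:

1. If $\max\{r,s\}\ge n-1$, then $\Gamma(r,s)=M_{21}(\min\{r,s\},\max\{r,s\})$.
2. For distinct $r,s\in I$, $\Gamma(r,s)$ is the constant that makes the total mass one.
3. For $t\in I$, $\Gamma(1,t)=y_{2x}$, $\Gamma(2,t)=y_{x2}$, $\Gamma(t,1)=y_{1x}$ and $\Gamma(t,2)=y_{x1}$.
4. $\Gamma(1,2)=\Gamma(2,1)=M_{21}(1,2)$.

*Step 3: consensus.* With $\Theta=\sum_l\theta_l$, we have
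$$M_{ij}(1,2)=\frac{\theta_i\theta_j}{\Theta(\Theta-\theta_i)}. \tag{11}$$
By Lemma E.2(a), the entries of tier 1 and the numbers $h_r$ are $O(n^{-\kappa-1})$. By (10) and (11), the values of $n^2\Gamma$ on the four tiers are, up to $o(1)$,
$$0,\qquad 1,\qquad\text{in }[\kappa,\kappa+1],\qquad\kappa^2.$$
Since $\kappa^2>\kappa+1$, all entries are positive and they increase from each tier to the next.

At positions $(1,2)$, formula (11) shows that $M_{1x}-M_{2x}$ and $M_{x1}-M_{x2}$ are $O(\Delta n^{-2})$. By (10), $y_{2x}\ge y_{1x}$ and $y_{x2}\ge y_{x1}$. The other tiers are symmetric, so $\Gamma(r,s)\ge\Gamma(s,r)$ for all $r<s$. This handles the exchange of items 1 and 2.

Exchanging two background items changes nothing. It remains to show that $\Gamma$ does not decrease when item 1 or 2 moves to an earlier position held by a background item. Such a move never lowers the tier, so we check moves within a tier.

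- In tier 1, neither $\min\{r,s\}$ nor $\max\{r,s\}$ increases. On pairs $r<s$, $M_{21}(r,s)$ is nonincreasing in each argument, because $\theta_1,\theta_2>1$.
- Tiers 2 and 4 are constant.
- In tier 3, we need $y_{ix}\ge y_{xi}$ for $i=1,2$. This holds because $M_{ix}(1,2)-M_{xi}(1,2)\asymp n^{-3}$ by (11), while $h_1/N=o(n^{-3})$ and $e_1'\ge e_2'$.

*Step 4: the observation law.* At positions $(n-1,n)$, $\rho'$ gives probability $M_{1x}(n-1,n)$ to each of the outcomes $(1,x)$ and $(2,x)$. It gives $M_{x1}(n-1,n)$ to each of $(x,1)$ and $(x,2)$. Compared with $\rho$, the outcomes $(2,x)$ and $(x,2)$ thus lose $e_1$ and $e_2$. At positions $(1,2)$ they gain $e_1'$ and $e_2'$ by construction, while $(1,x)$ and $(x,1)$ are unchanged. The gains and losses cancel under $\psi$.

The outcomes $(1,2)$ and $(2,1)$ both have probability $p_{21}$ under $Q'$. The missing mass $D=D(\psi)$ is spread uniformly over pairs of background items, whose total probability under $Q$ is $q=1-o(1)$. Hence
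$$\chi^2(Q\|Q')=\frac{D^2}{p_{21}}+\frac{D^2}{q+D}\le\frac{2D^2}{p_{21}}.\qquad\square$$

## D.3. The PIRATE Algorithm

Consider any instance in $\mathcal E$, and let $t=\lfloor4S_\xi(\text{PIRATE})\rfloor$. Let $\mathcal A$ be the event that the edge rule produces $(1,2)$ at some time up to $t$.

If all edges are correct, PIRATE cannot stop without this edge, since no other correct path leads from 1 to 2. Markov's inequality and (F2) give $\mathbb P[\mathcal A]\ge1/2$. If items 1 and 2 are exchanged, (F2) gives $\mathbb P[\mathcal A]\le\delta/2$.

The event $\mathcal A$ depends only on whether each round shows 1 over 2, 2 over 1, or neither. With $D=p_{12}-p_{21}$, the divergence of this three-valued observation is $D\ln(p_{12}/p_{21})\le D^2/p_{21}$. By data processing,
$$t\,D^2/p_{21}\ \ge\ \mathrm{kl}(1/2,\delta/2)\ \ge\ \tfrac12\ln(1/(2\delta)).$$
For $\kappa>2$, taking $\varepsilon=n^{3-2\kappa}$ in (9) gives $D^2/p_{21}\lesssim1/R_{\rm dir}$. This proves (iii), up to the removal of ties.

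## D.4. Removing Ties

A weak consensus model becomes strict and fully supported when mixed with an arbitrarily small amount of a PL model with the same order. All the divergences above are continuous, because all outcomes have positive probability. Weak consensus alternatives may therefore be used in (6).

**The case $k=1$.** Perturb the background weights upward to distinct values arbitrarily close to one. The instance now satisfies Definition 3.2, and all the estimates persist by continuity.

**Arbitrary $k$.** Fix $n$, let $\Delta\to0$, and set $\theta_l=1+(n-l)\sqrt\Delta$ for $l\ge3$. Call this model $\tilde\rho$. All its gaps are at least $\Delta$. Keep the $\psi$ built for the two-level model, and let $\tilde Q$ be the new observation law.

PL probabilities are smooth in the weights, and $\tilde\rho-\tau\tilde\rho$ vanishes when $\theta_1=\theta_2$. It is therefore $\Delta$ times a smooth function of the weights, which gives
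$$\tilde Q-\tau\tilde Q=Q-\tau Q+O_n(\Delta^{3/2}),\qquad\tilde Q=Q+O_n(\Delta^{1/2}). \tag{12}$$
All outcome probabilities are bounded below in terms of $n$ and $\kappa$. The divergences in Sections D.1 and D.3 thus change by $O_n(\Delta^{5/2})$. This is negligible for small $\Delta$, which proves (i) and (iii).

For (ii) with $\kappa>2$, we have $\varepsilon=n^{3-2\kappa}$ once $\Delta$ is small. In the two-level model, the differences $a_1:=p_{2x}-p_{1x}$ and $a_2:=p_{x2}-p_{x1}$ are positive by (10) and (11), and they are $O_n(\Delta)$. Let the measure $B$ spread mass $Na_r/(2\varepsilon)$ uniformly over $\{\pi(2)=r,\ \pi(1)=3\}$, for $r=1,2$. Put
$$\rho':=\tfrac12(\tilde\rho+\tau\tilde\rho)+B-\tau B.$$

For every pair of items other than $\{1,2\}$, the first term satisfies the consensus inequalities with slack at least a constant, depending on $n$, times $\sqrt\Delta$. This dominates $B=O_n(\Delta)$. On rankings with 2 before 1, we have $\rho'-\tau\rho'=2B\ge0$. For small $\Delta$, $\rho'$ is therefore a probability distribution with weak consensus for the order $2,1,3,\dots,n$.

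Under $\psi$, the term $B-\tau B$ moves mass $a_1/2$ from each $(1,x)$ to $(2,x)$, and mass $a_2/2$ from each $(x,1)$ to $(x,2)$. It has no other effect. By (12), and up to errors $O_n(\Delta^{3/2})$, the law $Q'$ of $\rho'$ differs from $\tilde Q$ only by $D(\psi)/2$ on each of $(1,2)$ and $(2,1)$. Hence
$$\chi^2(\tilde Q\|Q')\le D(\psi)^2/p_{21}(\psi)+O_n(\Delta^{5/2}),$$
and (6) and (9) prove (ii). This completes the proof of Theorem 5.1. $\square$

# E. Auxiliary Results

For integers $1\le a\le b$ and $0\le w\le2\kappa$, taking logarithms gives
$$\prod_{u=a}^{b-1}\frac u{u+w}\asymp\Big(\frac ab\Big)^w. \tag{13}$$

**Lemma E.1** (Second-Order Marginals of PL). *Consider PL weights in $[1,\kappa]$, possibly tied, with minimum $\theta_{\min}$. Let $r<s$ have depths $m>m'$.*

*(a) If $\theta_i\ge\theta_j$, then*
$$1+\frac{\theta_i-\theta_j}{\kappa m'}\le\frac{M_{ij}(r,s)}{M_{ji}(r,s)}\le\exp\Big((\theta_i-\theta_j)\sum_{u=m'}^{m-1}\frac1u\Big).$$

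*(b) For all $i\ne j$,*
$$M_{ij}(r,s)\gtrsim\frac1{n^2}\Big(\frac mn\Big)^{\theta_i/\theta_{\min}-1}\Big(\frac{m'}n\Big)^{\theta_j/\theta_{\min}-1}.$$
*The two sides are of the same order if all other items have weight $\theta_{\min}$.*

*Proof.* (a) Take a ranking with $i$ at $r$ and $j$ at $s$. Let $Z_u\in[u,\kappa u]$ be the total weight of its last $u$ items. Exchanging $i$ and $j$ divides its probability by
$$\prod_{u=m'}^{m-1}\Big(1+\frac{\theta_i-\theta_j}{Z_u}\Big).$$
This product lies between the stated bounds, and summing over rankings proves the claim.

(b) Rescale so that $\theta_{\min}=1$, and follow the sequential construction. While $u>m$ items remain, including $i$ and $j$, neither is chosen with probability at least $(u-2)/(u-2+\theta_i+\theta_j)$. Then $i$ is chosen with probability $\asymp1/m$. While $m'<u<m$ items remain, including $j$, that item is not chosen with probability at least $(u-1)/(u-1+\theta_j)$. Finally, $j$ is chosen with probability $\asymp1/m'$. By (13),
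$$M_{ij}(r,s)\gtrsim\Big(\frac mn\Big)^{\theta_i+\theta_j}\frac1m\Big(\frac{m'}m\Big)^{\theta_j}\frac1{m'},$$
which is the claim. The two lower bounds on not being chosen are equalities if all other weights equal one. $\square$

**Lemma E.2** (The Two-Level Model). *In the setting of Appendix D, let $r_0=\lceil0.9n\rceil$.*

*(a) If $r<s$ have depths $m>m'$, then $M_{12}(r,s)\asymp M_{21}(r,s)\asymp n^{-2\kappa}(mm')^{\kappa-1}$ and $D(r,s)>0$. Moreover,*
$$D(r,r+1)\lesssim\Delta\,n^{-2\kappa}m^{2\kappa-3},\qquad D(r,n)\lesssim\Delta\,n^{-\kappa-1}\ln n.$$

*(b) The numbers $g(1)$, $g(2)$, $-g(r_0)$ and $-g(r_0+1)$ are $\asymp\Delta/n$. The numbers $-g(n-1)$ and $-g(n)$ are $\asymp\Delta n^{-\kappa}\ln n$. Also, $\rho[\pi(1)=n]\lesssim n^{-\kappa}$.*

*Proof.* Since $n^\Delta\le e$, exponents in $[\theta_2,\theta_1]$ may be replaced by $\kappa$ at the cost of a constant.

(a) Apply Lemma E.1(b), together with $0<D(r,s)\le\Delta M_{12}(r,s)\sum_{u=m'}^{m-1}1/u$, which follows from Lemma E.1(a).

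(b) First, $g(1)=\Delta/\sum_l\theta_l\asymp\Delta/n$. An item of weight $w\in[1,2\kappa]$ has exactly $j$ background items below it with probability
$$q_w(j)=\frac w{j+w}\prod_{u=j+1}^N\frac u{u+w}\asymp\frac{(j+1)^{w-1}}{n^w},\qquad0\le j\le N.$$
In particular, $\rho[\pi(1)=n]\le q_\kappa(0)\lesssim n^{-\kappa}$. Set $q_w(-1)=0$.

In the exponential representation, the earlier of items 1 and 2 behaves like one item of weight $\sigma:=\theta_1+\theta_2$. Independently of its time, it is item $i$ with probability $\theta_i/\sigma$. Item $i$ has depth $j+1$ if it is the later of the two with $j$ background items below it, or the earlier with $j-1$ below it. Therefore
$$\rho[\pi(i)=n-j]=q_{\theta_i}(j)-\frac{\theta_i}\sigma\big(q_\sigma(j)-q_\sigma(j-1)\big).$$
The product formula gives $q_\sigma(j)-q_\sigma(j-1)=q_\sigma(j)(\sigma-1)/(j-1+\sigma)$. Differentiating $q_w(j)$ in $w$, we obtain
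$$g(n-j)=\int_{\theta_2}^{\theta_1}q_w(j)\Big(\frac1w-\sum_{u=j}^N\frac1{u+w}\Big)dw+O\big(\Delta(j+1)^{2\kappa-2}n^{-2\kappa}\big).$$

For $j=N$, the bracket is $1/w-o(1)$. For $j=n/10+O(1)$, it is $1/w-\ln10+o(1)$, which lies in $[-3,-1]$. In both cases $q_w(j)\asymp1/n$ and the error is $O(\Delta n^{-2})$. For $j\in\{0,1\}$, the bracket is $-\ln n+O(1)$, we have $q_w(j)\asymp n^{-\kappa}$, and the error is $O(\Delta n^{-2\kappa})$. In each case the integral dominates the error and has the stated sign and order. $\square$
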